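# Almost Sure Output Prediction for Nonlinear Fading Memory Systems in Mixing Noise with No Mixing Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct one output predictor whose pointwise errors tend to zero almost surely for every bounded input, every continuous and asymptotically time-invariant fading memory system, and every zero-mean stationary strongly mixing noise. No mixing rate and no moment beyond the first are required. It is enough that the noise be generated, possibly in a time-varying way, by a totally ergodic process whose mixing coefficient is below the maximal value 1/4 at a single lag. An additional worst case disturbance of size δ raises the limiting error to at most δ. This strengthens a theorem of Kulkarni and Posner, which gives mean square convergence for i.i.d. noise of finite variance. We also prove that no predictor has this property if either the value 1/4 or general nonstationary strongly mixing noise is admitted.**

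***Index Terms*—Almost sure convergence, fading memory, nonlinear systems, nonparametric prediction, strong mixing.**

## I. Introduction

We give an algorithm that predicts the output of an unknown nonlinear fading memory system from measurements corrupted by dependent noise. The input is an arbitrary bounded sequence. The algorithm knows nothing about the system or the noise, and the dependence in the noise may decay arbitrarily slowly. Nevertheless, with probability one, it makes only finitely many errors larger than any given tolerance.

The closest earlier work is that of Kulkarni and Posner [1], whose formulation we adopt. Their data-dependent nearest neighbor rule has limiting error at most $\delta$ when the noise is bounded by $\delta$, and vanishing mean square error when the noise is i.i.d. with zero mean and finite variance. Kulkarni, Posner, and Sandilya [2] treat the corresponding regression problem for arbitrary design sequences and conditionally independent labels.

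Dependent observations have mostly been studied under other assumptions or criteria. Sancetta [3] considers Harris recurrent Markov chains. Morvai, Kulkarni, and Nobel [4] require the data to have limiting averages. Hanneke [5] allows arbitrarily dependent responses, but controls time-average regret. Strong consistency results for fixed designs with mixing errors, such as those in [6], impose conditions on the design and on the mixing rate. We know of no earlier result giving almost sure pointwise prediction for arbitrary inputs without a mixing rate.

The difficulty is that an input pattern may recur only on a very sparse set of times, where the ergodic theorem says nothing. Averages along lacunary sequences can diverge almost everywhere in every aperiodic dynamical system [7]. A rate of correlation decay restores convergence, but decay alone does not [8]. With no rate available, the probabilities of large errors need not be summable.

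Our main tool is a Borel–Cantelli lemma that does not require this summability. A long average with a large bias typically contains two consecutive, widely separated stretches that show the same bias. If this happened infinitely often, we could shift the corresponding events in time and assemble an event of probability near $1/2$ that is almost determined both by the past and by the distant future. A mixing coefficient below $1/4$ forbids this.

Section II states the assumptions. Section III gives the predictor and the main result (Theorem 1). Section IV shows that the dependence condition is sharp (Theorem 2) and that the predictor can be combined with any faster one (Theorem 3). Section V contains the proofs, and Section VI treats linear systems with colored noise.

## II. Formulation and Preliminaries

A system is a map $H$ between real sequences indexed by $0,1,\dots$. The input $u$ is a deterministic element of $\mathcal B_r\ell_\infty=\{u:\sup_n|u_n|\le r\}$, with $r$ unknown. The model is
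$$y=H(u),\qquad z=y+w+b,$$
where $w$ is stochastic noise and $b$ is a worst case disturbance. A *predictor* is a sequence of Borel functions $\hat y_n$ of $(u_0,\dots,u_n,z_0,\dots,z_{n-1})$.

The assumptions on the system are those of [1].

**A1)** $H$ is continuous on $\mathcal B_r\ell_\infty$ with respect to the supremum norm.

**A2)** For every $\epsilon>0$ there are $T,L\ge1$ with the following property. If $n,m\ge T$ and $u,v\in\mathcal B_r\ell_\infty$ satisfy $(u_{n-L+1},\dots,u_n)=(v_{m-L+1},\dots,v_m)$, then $|H(u)_n-H(v)_m|\le\epsilon$.

To describe the noise, let $X=(X_t)_{t\in\mathbb Z}$ be a process with values in any measurable space. Put $\mathcal F_s^t=\sigma(X_k:s\le k\le t)$ and
$$\alpha(m)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ t\in\mathbb Z,\ A\in\mathcal F_{-\infty}^t,\ B\in\mathcal F_{t+m}^\infty\big\}.$$
Every process has $\alpha(m)\le1/4$. It is *strongly mixing* if $\alpha(m)\to0$. A strictly stationary process is *totally ergodic* if every positive power of its shift is ergodic. Stationary strongly mixing processes have this property. See [9] for background.

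We call $w$ *admissible* if there is a process $X$ for which the following hold.

**N1)** $X$ is strictly stationary and totally ergodic, and $\alpha(m)<1/4$ for some $m\ge1$.

**N2)** For some $\lambda\in(0,1]$, each $w_t$ is a measurable function of $(X_s:\lambda t\le s\le t)$. The function may vary arbitrarily with $t$.

**N3)** $Ew_t=0$ for all $t$, and $\{w_t\}$ is uniformly integrable.

Every integrable, zero-mean, strictly stationary, strongly mixing sequence is admissible: take $X=w$. So is every independent sequence satisfying N3): take $X$ i.i.d. uniform and use quantile transforms. Admissibility is preserved by bounded deterministic gains, so the noise level may depend on the input.

## III. Predictor and Main Result

As in [1], we average outputs observed at times when the recent inputs resembled the current ones. We measure resemblance by a partition, an alternative mentioned there, and make three further changes. The averaged times are spaced geometrically. Once collected, they are never replaced. Finally, the observations are clipped.

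Write $[x]_j=\max\{-j,\min\{x,j\}\}$. For $t\ge j\ge1$, the *level-$j$ label* of time $t$ is
$$\big(\lfloor2^j[u_{t-j+1}]_j\rfloor,\dots,\lfloor2^j[u_t]_j\rfloor\big).$$
There are at most $(2j2^j+1)^j\le8^{j^2}$ labels at level $j$. Set
$$d_j=256^{j^2},\qquad k_j=2^{d_j}.$$

For each level-$j$ label, let $t_1$ be the first time that carries it. Let $t_{l+1}$ be the first time greater than $jt_l$ that carries it. If $t_{k_j}$ exists, we call $R=\{t_1,\dots,t_{k_j}\}$ the *record* of the label. Let $\mathcal R_j$ be the collection of level-$j$ records. Records depend only on the input.

At time $n$, let $j_n$ be the largest $j\le n$ for which the level-$j$ label of $n$ has a record lying entirely before $n$. Call this record $R_n$, and predict
$$\hat y_n=\frac1{k_{j_n}}\sum_{t\in R_n}[z_t]_{j_n}.\tag{1}$$
If there is no such level, set $j_n=0$ and $\hat y_n=0$.

The first lemma adapts the compactness arguments of [1].

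**Lemma 1:** Let $u\in\mathcal B_r\ell_\infty$, and let $H$ satisfy A1) and A2). Then $j_n\to\infty$, the sequence $y$ is bounded, and
$$\Delta_j:=\sup\{|y_s-y_t|:\ s,t\ge j\text{ have the same level-}j\text{ label}\}\to0 .$$

*Proof:* Fix $j$. Each of the finitely many level-$j$ labels either has a record or occurs only finitely often. Hence $j_n\ge j$ for all large $n$.

Now fix $\epsilon>0$, take $T,L$ from A2), and put $n_0=T+L$. For $x\in[-r,r]^L$, let $\varphi(x)$ be the output at time $n_0$ for the input that equals $x$ at times $n_0-L+1,\dots,n_0$ and is zero elsewhere. By A1), $\varphi$ is continuous, hence bounded and uniformly continuous. By A2),
$$|y_n-\varphi(u_{n-L+1},\dots,u_n)|\le\epsilon,\qquad n\ge n_0.$$
Thus $y$ is bounded. If $j\ge\max\{n_0,r\}$, the last $L$ inputs at two times with the same level-$j$ label differ by at most $2^{-j}$ in each coordinate. Therefore $\limsup_j\Delta_j\le2\epsilon$. ■

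We can now state the main result, which is proved in Section V.

**Theorem 1:** Let $u\in\mathcal B_r\ell_\infty$ for some $r<\infty$, and let $w$ be admissible. The predictor (1) has the following properties.

1) With probability one, simultaneously for every $H$ satisfying A1) and A2) and every real sequence $b$,
$$\limsup_{n\to\infty}|y_n-\hat y_n|\le\limsup_{n\to\infty}|b_n|.$$
In particular, $y_n-\hat y_n\to0$ almost surely when $b=0$.

2) If $H$ satisfies A1) and A2), $b=0$, and $\{|w_t|^p\}$ is uniformly integrable for some $p\ge1$, then
$$\lim_{n\to\infty}E|y_n-\hat y_n|^p=0.$$

*Notes:*

- The two conclusions of [1, Theorem 1] are the case $w=0$ of part 1 and the case of i.i.d. $w$ and $p=2$ of part 2.
- The exceptional null set depends only on $u$ and $w$. The system and the disturbance $b$ may be chosen with knowledge of the entire noise path.
- The bound in part 1 is optimal. The constant outputs $\pm\delta$ with disturbances $\mp\delta$ produce the same data.
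- By conditioning, part 1 also holds for bounded random inputs independent of $w$.

## IV. Sharpness and Rates of Convergence

We first show that N1) reflects a limit on all predictors. Call a predictor *weakly consistent* if $y_n-\hat y_n\to0$ in probability whenever the input is $\{0,1\}$-valued, $H$ is linear and time-invariant with finite impulse response, $b=0$, and $w$ is a zero-mean stationary Gaussian sequence with finitely many nonzero covariances. These are all special cases of Theorem 1.

**Theorem 2:** For every weakly consistent predictor, the following hold with $H=0$ and $b=0$.

1) There are a $\{0,1\}$-valued input and a stationary Gaussian noise
$$w_n=\sum_{k\ge0}g_kv_{n-k},\qquad g\in\ell_2,\quad v\text{ i.i.d. }N(0,1),$$
such that $\limsup_n|y_n-\hat y_n|=\infty$ almost surely.

2) For the input $u\equiv1$, there is a zero-mean, strongly mixing, nonstationary noise with bounded moments of every order such that $\limsup_n|y_n-\hat y_n|\ge1/2$ almost surely.

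*Notes:*

- The noise in part 1 is totally ergodic. With $X=w$, it meets every requirement other than $\alpha(m)<1/4$. Consider replacing that inequality by "$\alpha(m)\le a$ for some $m$." The resulting noise class admits an almost surely consistent predictor **if and only if $a<1/4$**.
- With $X=v$, part 1 also shows that the window in N2) cannot be enlarged to the whole past.
- Part 2 shows that the stationarity of $X$ is essential, although $w$ itself need not be stationary.
- Total ergodicity cannot be weakened to ergodicity. The periodic noise $2,-1,-1,\dots$ with uniform random phase is ergodic and has $\alpha(m)=2/9$. Each of its paths is the noiseless response of a finite impulse response system to an impulse train.

The predictor (1) learns very slowly. It can, however, safeguard any other predictor $\tilde y_n$. For $j_n\ge1$, let
$$\check y_n=\text{the point of }\ [\hat y_n-1/j_n,\ \hat y_n+1/j_n]\ \text{ nearest to }\tilde y_n,\tag{2}$$
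and otherwise let $\check y_n=\tilde y_n$. We use the conditions under which rates are obtained in [1].

**A1′)** There are $K,\gamma>0$ such that $\|H(u)-H(v)\|_\infty\le K\|u-v\|_\infty^\gamma$ on $\mathcal B_r\ell_\infty$.

**A2′)** There are $C$, $T$, and $\rho\in(0,1)$ such that, for every $L$, the property in A2) holds with this $T$ and with $\epsilon=C\rho^L$.

**Theorem 3:** For every predictor $\tilde y_n$, the predictor (2) satisfies both conclusions of Theorem 1. Suppose moreover that $u\in\mathcal B_r\ell_\infty$, $H$ satisfies A1′) and A2′), $b=0$, and $w$ is i.i.d. with zero mean and finite variance. Then almost surely
$$|y_n-\check y_n|\le|y_n-\tilde y_n|\quad\text{for all large }n .$$

Thus any almost sure asymptotic rate attained by $\tilde y_n$ in this regular case is retained.

## V. Proofs of Theorems

### A. Proof of Theorem 1

We work on the path space of $X$, with shift $S$ defined by $X_t\circ S=X_{t+1}$. If $A\in\mathcal F_k^l$, then $S^sA\in\mathcal F_{k-s}^{l-s}$.

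For any events $U$ and $V$,
$$P(U\cap V)-P(U)P(V)\ge P(U)(1-P(U))-P(U\triangle V).$$
Fix $m$ as in N1), and choose $\eta>0$ with $1/4-\eta^2-\eta>\alpha(m)$. Then *no* pair of events satisfies
$$U\in\mathcal F_{-\infty}^0,\quad V\in\mathcal F_m^\infty,\quad|P(U)-\tfrac12|\le\eta,\quad P(U\triangle V)\le\eta.\tag{3}$$

The next lemma is the key to the proof. Its first step is a known consequence of $\alpha(m)<1/4$, included for completeness. The use of many shifted copies to amplify dependence is in the spirit of Bradley [10].

**Lemma 2:** Let $X$ satisfy N1). Let $a_i\to\infty$ be positive integers, and let $A_i\in\mathcal F_{-\infty}^{a_i}$ and $B_i\in\mathcal F_{3a_i}^\infty$. Suppose that
$$\sum_iP(A_i\triangle B_i)<\infty,\qquad\limsup_iP(A_i)<1 .$$
Then almost surely only finitely many of the events $A_i\cup B_i$ occur.

*Proof:*

*Step 1: The tail field $\mathcal T=\bigcap_n\mathcal F_n^\infty$ is trivial.* Suppose that $B\in\mathcal T$ has probability $1/2$. Choose $N$ and $A\in\mathcal F_{-\infty}^N$ with $P(A\triangle B)\le\eta$. Since $S\mathcal T=\mathcal T$, the pair $(S^NA,S^NB)$ satisfies (3), which is impossible.

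An atomless probability space contains an event of probability $1/2$, so $\mathcal T$ has an atom $D$. The sets $S^sD$ are atoms of equal positive probability, and any two are equal or disjoint up to null sets. Hence $S^qD=D$ up to a null set for some $q\ge1$. Total ergodicity gives $P(D)=1$.

The reverse martingale theorem now gives, for each event $G$,
$$\sup_{B\in\mathcal F_n^\infty}|P(G\cap B)-P(G)P(B)|\le E\big|P(G\mid\mathcal F_n^\infty)-P(G)\big|\to0.\tag{4}$$

*Step 2: $P(A_i)\to0$.* Otherwise $P(A_i)\to p\in(0,1)$ along a subsequence. Put
$$A_i'=S^{a_i}A_i\in\mathcal F_{-\infty}^0,\qquad B_i'=S^{a_i}B_i\in\mathcal F_{2a_i}^\infty.$$
Then $P(B_i')\to p$ along the same subsequence. Choose $k$ with $\max\{p,1-p\}^k\le\eta/4$. Some set $\Gamma\subset\{0,1\}^k$ has product Bernoulli($p$) measure within $\eta/4$ of $1/2$.

By (4), we can choose $i_1<\dots<i_k$ successively so that the joint law of the indicators of $B'_{i_1},\dots,B'_{i_k}$ is within $\eta/4$ of this product measure in total variation. Taking the indices large also ensures that $a_{i_l}\ge m$ for each $l$ and that $\sum_lP(A'_{i_l}\triangle B'_{i_l})\le\eta/2$. The events
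$$U=\{(1_{A'_{i_l}})_{l\le k}\in\Gamma\},\qquad V=\{(1_{B'_{i_l}})_{l\le k}\in\Gamma\}$$
then satisfy (3), a contradiction.

*Step 3: With positive probability $\sum_iF_i<\infty$, where*
$$F_i=\frac1{a_i}\sum_{s=a_i}^{2a_i-1}1_{S^sA_i}.$$
Suppose instead that the series diverges almost surely. On a separate probability space, choose independent $s_i$ uniformly from $\{a_i,\dots,2a_i-1\}$. For a fixed path $\omega$, the events $\{\omega\in S^{s_i}A_i\}$ are independent with probabilities $F_i(\omega)$. By the second Borel–Cantelli lemma and Fubini's theorem, there is a deterministic choice of $(s_i)$ for which $S^{s_i}A_i$ occurs infinitely often $P$-almost surely.

Choose $i_0$ so that $a_i\ge m$ and $P(A_i)\le\eta$ for all $i\ge i_0$, and so that $\sum_{i\ge i_0}P(A_i\triangle B_i)\le\eta$. Put
$$U=\bigcup_{i=i_0}^{i_1}S^{s_i}A_i,\qquad V=\bigcup_{i=i_0}^{i_1}S^{s_i}B_i,$$
where $i_1$ is the first index for which $P(U)\ge1/2$. Then $P(U)\le1/2+\eta$ and $P(U\triangle V)\le\eta$. Since $a_i\le s_i<2a_i$, we have $U\in\mathcal F_{-\infty}^0$ and $V\in\mathcal F_m^\infty$. This is again a pair satisfying (3), a contradiction.

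*Step 4: Removing the shifts.* By Step 3, the event $G=\{\sum_iF_i\le M\}$ has positive probability for some finite $M$. Stationarity gives
$$M\ge\sum_iE[1_GF_i]=E\sum_i1_{A_i}\,\frac1{a_i}\sum_{s=a_i}^{2a_i-1}1_G\circ S^s .$$
The series on the right is therefore finite almost surely. By Birkhoff's theorem, the inner average tends to $P(G)>0$ almost surely. Hence $\sum_i1_{A_i}<\infty$ almost surely. The first Borel–Cantelli lemma, applied to $A_i\triangle B_i$, completes the proof. ■

We next deduce a strong law that holds uniformly over the records. For $R\in\mathcal R_j$ and $c\in\mathbb R$, define
$$\Phi_R(c)=\frac1{k_j}\sum_{t\in R}[c+w_t]_j .$$

**Lemma 3:** If $w$ is admissible, then almost surely, for every $M<\infty$,
$$\lim_{j\to\infty}\ \max_{R\in\mathcal R_j}\ \sup_{|c|\le M}|\Phi_R(c)-c|=0.$$

*Proof:* Each $\Phi_R$ is 1-Lipschitz, so it suffices to treat one rational $c$ at a time. By N3),
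$$\sup_t\big|E[c+w_t]_j-c\big|\le\sup_tE(|c+w_t|-j)^+\to0.$$
For a nonempty subset $I$ of a level-$j$ record, put
$$Z_I=\frac1{|I|}\sum_{t\in I}\big([c+w_t]_j-E[c+w_t]_j\big),$$
suppressing the level in the notation. These variables have mean zero and satisfy $|Z_I|\le2j$. The summands are bounded in absolute value by $2|c|+|w_t|+E|w_t|$. Averaging preserves uniform integrability, so the family of all $Z_I$, over all levels, is uniformly integrable.

Fix $\epsilon\in(0,1)$. We show that almost surely $Z_R>\epsilon$ for only finitely many records $R$. The same argument applies to $-Z_R$, and the lemma follows.

Given $R\in\mathcal R_j$, a *draw* consists of the following auxiliary random choices, whose law we denote by $Q$.

- Choose a depth $l$ uniformly from $\{0,\dots,d_j-1\}$.
- Split $R$ into $2^l$ consecutive blocks of equal size, and choose one block $I$ uniformly. Let $I^-$ and $I^+$ be its earlier and later halves.
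- Independently choose $\theta$ uniformly from $[\epsilon/4,\epsilon/2]$.

The draw defines the events $A=\{Z_{I^-}>\theta\}$ and $B=\{Z_{I^+}>\theta\}$. We need two estimates for a fixed path $\omega$.

The first is the usual dyadic energy estimate. Let $\mathcal E_l$ be the average of $Z_I^2$ over the blocks of depth $l$, for $0\le l\le d_j$. Since $Z_I=(Z_{I^-}+Z_{I^+})/2$, the average of $(Z_{I^-}-Z_{I^+})^2$ over the blocks of depth $l<d_j$ is $4(\mathcal E_{l+1}-\mathcal E_l)$. Summing over $l$ gives
$$E_Q(Z_{I^-}-Z_{I^+})^2=\frac{4(\mathcal E_{d_j}-\mathcal E_0)}{d_j}\le\frac{16j^2}{d_j}.$$
The path lies in $A\triangle B$ only if $\theta$ falls between $Z_{I^-}$ and $Z_{I^+}$. Therefore
$$Q(\omega\in A\triangle B)\le\frac4\epsilon E_Q|Z_{I^-}-Z_{I^+}|\le\frac{16j}{\epsilon\,16^{j^2}}.\tag{5}$$

For the second estimate, suppose that $Z_R(\omega)>\epsilon$. At each depth the block values average to $Z_R$ and are at most $2j$. Hence a fraction at least $\epsilon/(4j)$ of them exceed $\epsilon/2$. In such a block, the value on at least one half exceeds $\theta$. Thus
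$$Z_R(\omega)>\epsilon\quad\Longrightarrow\quad Q(\omega\in A\cup B)\ge\frac\epsilon{4j}.\tag{6}$$

Now make $2j$ draws for each $R\in\mathcal R_j$ and each $j\ge3/\lambda$, all independently. List the resulting pairs $(A_i,B_i)$ in order of level. By (5),
$$E_Q\sum_iP(A_i\triangle B_i)\le\sum_j8^{j^2}\cdot2j\cdot\frac{16j}{\epsilon\,16^{j^2}}<\infty.$$

Let $\Omega_\epsilon$ be the event that $Z_R>\epsilon$ for infinitely many records, and fix $\omega\in\Omega_\epsilon$. By (6), each such record of level at least $3/\lambda$ produces a pair with $\omega\in A_i\cup B_i$ with $Q$-probability at least $1-e^{-\epsilon/2}$. By independence of the draws, $Q$-almost surely $\omega$ lies in infinitely many $A_i\cup B_i$. Fubini's theorem now lets us fix the draws so that
$$\sum_iP(A_i\triangle B_i)<\infty,\qquad P\Big(\Omega_\epsilon\setminus\limsup_i(A_i\cup B_i)\Big)=0.\tag{7}$$

It remains to check the other hypotheses of Lemma 2. For a pair drawn at level $j$, let $a_i=\max I^-$. Then $a_i\ge j$, and each level contributes finitely many pairs, so $a_i\to\infty$. Every time in $I^+$ exceeds $ja_i$, and $\lambda j\ge3$. By N2), $A_i\in\mathcal F_{-\infty}^{a_i}$ and $B_i\in\mathcal F_{3a_i}^\infty$.

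By uniform integrability, there is $\kappa\in(0,1/2)$ such that $E[|Z_I|1_D]<\epsilon/8$ for all $I$ whenever $P(D)<\kappa$. If $P(A_i)>1-\kappa$, then
$$0=EZ_{I^-}\ge\frac\epsilon4P(A_i)-E\big[|Z_{I^-}|1_{A_i^c}\big]>0,$$
which is absurd. Hence $P(A_i)\le1-\kappa$ for all $i$. Lemma 2 and (7) give $P(\Omega_\epsilon)=0$. ■

*Proof of the theorem:* Fix a noise path for which the conclusion of Lemma 3 holds. This condition involves neither $H$ nor $b$. Let $H$ satisfy A1) and A2), and let $\limsup_n|b_n|<\delta<\infty$.

Every $t\in R_n$ satisfies $t\ge j_n$ and has the same level-$j_n$ label as $n$. By Lemma 1, for all large $n$ and all $t\in R_n$,
$$|y_t+b_t-y_n|\le\Delta_{j_n}+\sup_{s\ge j_n}|b_s|\le\delta.$$
Clipping is monotone, so
$$\Phi_{R_n}(y_n-\delta)\le\hat y_n\le\Phi_{R_n}(y_n+\delta).$$
Since $y$ is bounded and $j_n\to\infty$, Lemma 3 gives $\limsup_n|y_n-\hat y_n|\le\delta$. This proves part 1.

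For part 2, when $j_n\ge1$, convexity gives
$$|y_n-\hat y_n|^p\le\frac1{k_{j_n}}\sum_{t\in R_n}(2\|y\|_\infty+|w_t|)^p .$$
The sets $R_n$ are deterministic, so the right-hand sides are uniformly integrable. Part 2 now follows from part 1. ■

### B. Proof of Theorem 2

We build the noise in stages against the given predictor, as in the impossibility arguments of Bailey [11] and Ryabko [12] for ergodic forecasting. The independent rare blocks in part 2 are a device used by Blackwell [13]. Throughout, $\zeta$ is an i.i.d. $N(0,1)$ sequence.

**Lemma 4:** Consider a weakly consistent predictor and integers $N\ge0$, $q\ge1$. Suppose that:

- $u$ is $\{0,1\}$-valued, and for $t>N$ it equals 1 exactly at the multiples of $q$;
- $W=\zeta+W'$, where $W'$ is independent of $\zeta$, zero-mean, stationary, and Gaussian with finitely many nonzero covariances (possibly $W'=0$);
- $V$ is independent of $W$ and satisfies $V_{t+q}=V_t$ for $t>N$.

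Then, on the data $z=V+W$, we have $\hat y_n-V_n\to0$ in probability.

*Proof:* Condition on $V$. For $0\le k<q$, let $h_k$ be the eventual value of $V_t$ on the residue class $t\equiv k\pmod q$. Let $h_k=0$ for $k\ge q$. The sequences $h*u$ and $V$ differ at only finitely many times. Because of the component $\zeta$, the law of $V+W$ is absolutely continuous with respect to that of $h*u+W$.

Under the latter law, $\hat y_n-V_n\to0$ in probability by weak consistency. Absolute continuity preserves convergence in probability. Integrating over $V$ finishes the proof. ■

*Part 1:* Start with $n_0=0$, $u_0=1$, and $W^0=\zeta$. Suppose we have constructed $n_{j-1}$, the input up to that time, and a process $W^{j-1}$ of the form in Lemma 4. Put
$$\sigma_j^2=\frac{4^{-j}}{n_{j-1}+1}.$$
Choose $q$ so that the maximum of $q$ independent $N(0,\sigma_j^2)$ variables exceeds $j+1$ with probability greater than $1-2^{-j}$. Let $V$ be the periodic extension of such variables, independent of $W^{j-1}$. Provisionally continue the input as the indicator of the multiples of $q$.

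Apply Lemma 4 to $q$ consecutive late times. It gives $n_j\ge n_{j-1}+q$ such that
$$G_j=\Big\{\max_{n_{j-1}<n\le n_j}\hat y_n>j\Big\}$$
has probability greater than $1-2^{1-j}$ under $z=W^{j-1}+V$. Fix the input up to time $n_j$. The event $G_j$ depends on no later data.

With a new independent i.i.d. $N(0,1)$ sequence $\zeta^{(j)}$, define
$$V^{(M)}_t=\frac{\sigma_j}{\sqrt M}\sum_{k=0}^{M-1}\zeta^{(j)}_{t-kq}.$$
Its covariance is $\sigma_j^2(1-|l|/M)^+$ at lag $lq$ and zero at other lags. As $M\to\infty$, this converges to the covariance of $V$. Centered Gaussian laws converge in total variation when their covariance matrices converge to a nonsingular limit, and nonsingularity holds here because of $\zeta$. We can therefore fix $M$ so that $G_j$ still has probability greater than $1-2^{1-j}$ under
$$z=W^j:=W^{j-1}+V^{(M)}.$$
This completes stage $j$.

Since $\sum_j\sigma_j^2<\infty$, the mean square limit $w=\lim_jW^j$ exists and is stationary and Gaussian. The remainder $w-W^j$ is independent of all components of $W^j$. Translating a standard Gaussian vector by $x$ changes its law by at most $\|x\|_2$ in total variation. Conditioning on everything except $\zeta$, we see that the laws of $w$ and $W^j$ on $[0,n_j]$ differ by at most
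$$\Big((n_j+1)\sum_{i>j}\sigma_i^2\Big)^{1/2}\le2^{-j}.$$
Thus $P(G_j^c)\le3\cdot2^{-j}$ under $z=w$. By the Borel–Cantelli lemma, $\limsup_n\hat y_n=\infty$ almost surely, whereas $y=0$.

Finally, $w$ has a spectral density, namely the sum of the densities of its components. This density is bounded below by the positive constant density of $\zeta$, so its logarithm is integrable. By the Kolmogorov–Szegő theorem, $w$ is a one-sided moving average of its normalized innovations with square summable coefficients. Since $w$ is Gaussian, these innovations are i.i.d. $N(0,1)$.

*Part 2:* Let $\nu_1,\nu_2,\dots$ be independent of each other and of $\zeta$. Let $\nu_i$ take each of the values $\pm1$ with probability $1/(2i)$, and the value $0$ otherwise. We choose $0=n_0<n_1<\cdots$ and set
$$w_t=\zeta_t+\nu_i\quad\text{for }n_{i-1}\le t<n_i,$$
with $w_t=\zeta_t$ for $t<0$.

Given $n_0,\dots,n_{i-1}$, apply Lemma 4 with $q=1$ and $W=\zeta$. Take $V_t=w_t-\zeta_t$ before time $n_{i-1}$ and $V_t=1$ from then on. We obtain $n_i>n_{i-1}$ such that
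$$P(\hat y_{n_i}\le1/2\mid\nu_i=1)\le2^{-i}.$$
Almost surely $\nu_i=1$ infinitely often, while $\{\nu_i=1,\ \hat y_{n_i}\le1/2\}$ occurs only finitely often. Hence $\limsup_n\hat y_n\ge1/2$.

The mean and moment conditions are clear. To check mixing, let $A$ and $B$ depend on $(w_s)_{s\le t}$ and $(w_s)_{s\ge t+m}$, respectively. They are independent unless one block, say the $i$th, contains both $t$ and $t+m$. In that case, replacing $\nu_i$ by zero makes them independent and changes the process with probability at most $1/i$. Thus
$$|P(A\cap B)-P(A)P(B)|\le3/i.$$
The smallest index of a block longer than $m$, taken to be infinite if there is none, tends to infinity with $m$. Hence $\alpha(m)\to0$. ■

### C. Proof of Theorem 3

*Proof:* Since $|\check y_n-\hat y_n|\le1/j_n$ for large $n$, and $j_n\to\infty$ deterministically, both conclusions of Theorem 1 carry over.

Now make the additional assumptions. Let $j\ge\max\{T,r\}$, and let $s,t\ge j$ have the same level-$j$ label. Form $v$ from $u$ by replacing the $j$ inputs ending at $t$ with the $j$ inputs of $u$ ending at $s$. Then $\|u-v\|_\infty\le2^{-j}$, so
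$$|y_t-y_s|\le|H(u)_t-H(v)_t|+|H(v)_t-H(u)_s|\le K2^{-\gamma j}+C\rho^j.$$
Thus $\Delta_j=o(1/j)$.

Put $Y=\|y\|_\infty$. For $j>Y$, the clipping bias satisfies
$$\sup_t\big|E[z_t]_j-y_t\big|\le E(|w_0|+Y-j)^+\le\frac{E\big[w_0^2\,1_{\{|w_0|>j-Y\}}\big]}{j-Y}=o(1/j).$$
By Chebyshev's inequality, the probability that the clipped average over some level-$j$ record differs from its mean by more than $1/(2j)$ is at most $8^{j^2}\cdot4j^4/k_j$. This is summable in $j$.

Consequently, almost surely $|y_n-\hat y_n|\le1/j_n$ for all large $n$. The interval in (2) then contains $y_n$, and projection onto it cannot increase the distance to $y_n$. ■

## VI. Linear Systems

Consider a stable linear time-invariant plant observed in colored noise:
$$y=h*u,\qquad z_n=y_n+\sum_{k\ge0}g_kv_{n-k},\qquad h\in\ell_1.$$
Filtering can destroy strong mixing even when $v$ is i.i.d. The growing window in N2) and the disturbance $b$ allow us to treat filtered noise nonetheless.

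**Corollary 1:** Let $u$ be bounded, and let $v$ be a real, integrable, zero-mean process satisfying N1). Suppose that either $\sum_kk|g_k|<\infty$, or $g\in\ell_1$ and $v$ is bounded. Then the predictor (1) satisfies $y_n-\hat y_n\to0$ almost surely.

*Proof:* As in [1], A1) holds with Lipschitz constant $\|h\|_1$, and A2) holds once $2r\sum_{k\ge L}|h_k|\le\epsilon$. Split the noise into
$$w_n=\sum_{k\le n/2}g_kv_{n-k},\qquad b_n=\sum_{k>n/2}g_kv_{n-k}.$$
The variables $v_t$ are identically distributed and integrable, and $g\in\ell_1$. Hence $w$ satisfies N3), and it is admissible with $X=v$ and $\lambda=1/2$.

In the first case, $\sum_nE|b_n|\le2E|v_0|\sum_kk|g_k|<\infty$. In the second, $|b_n|\le\|v_0\|_\infty\sum_{k>n/2}|g_k|$. Either way $b_n\to0$ almost surely, and Theorem 1 applies. ■

By Theorem 2, no predictor extends this conclusion to all $g\in\ell_2$, even for i.i.d. Gaussian $v$.

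## VII. Summary and Remarks

For the systems and inputs of [1], pointwise prediction is possible almost surely and requires neither independent noise, nor a finite variance, nor a mixing rate. Within the noise model N1)–N3), the exact threshold on the mixing coefficient is $1/4$.

The negative result in part 1 of Theorem 2 is specific to almost sure convergence. The covariances of that noise tend to zero by the Riemann–Lebesgue lemma. The variance of an average over any $k$ distinct times therefore tends to zero uniformly as $k\to\infty$, as in the Blum–Hanson theorem [14]. The argument of [1] then still gives mean square convergence of the nearest neighbor predictor. Thus, on the class of stationary Gaussian noises with vanishing covariances, universal prediction is possible in mean square and impossible almost surely.

Our record lengths are enormous, and Theorem 1 gives no useful finite-time bound. Their size comes from the energy estimate (5), which uses no information about dependence. We do not know how far they can be reduced. We also make no claim about inputs chosen by feedback from the noisy outputs, since the records would then depend on the noise.
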